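# Unbiased tangent space estimation by local PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Principal Component Analysis (PCA) is the standard estimator of the tangent space of a manifold in $\mathbb R^n$. At a fixed sampling width $\nu$ it generally has a bias of order $\nu^2$, which no number of samples removes. We ask on which manifolds this bias vanishes at every point. For sampling over arbitrarily oriented cubes in the tangent space, they are the manifolds with parallel second fundamental form. For rotation-invariant sampling of the tangent space, we classify the unbiased surfaces in every codimension. They are the holomorphic curves, circular cylinders, products of two circles, Borůvka spheres, and a sequence of flat surfaces built from regular polygons. On the other surfaces, the possible orders of the bias are exactly $2,4,8,12,\dots,4\lfloor (n-1)/2\rfloor$. We solve the same problem for uniform sampling in Euclidean balls, where both lists are different. Finally, we show in every dimension that a bias of sufficiently high order must vanish.

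## 1. Introduction

Many manifold learning methods begin by estimating tangent spaces. The usual estimator applies PCA to samples from a neighborhood of a reference point. Its error consists of a variance, which disappears as the number of samples grows, and a bias, which depends on the width $\nu$ of the neighborhood and on the geometry of the manifold.

Tyagi, Vural and Frossard [1] showed that, below an explicit width, the bias is exactly zero at a point where the manifold is the graph of a quadratic map. For general smooth embeddings they obtained a bound of order $\nu^2$, and they traced the difference to the evenness of quadratic maps. Their hypothesis concerns one reference point, whereas an algorithm estimates tangent spaces everywhere. In this work we look for the manifolds on which PCA has no bias at any point, and we determine how small the bias can be on the others.

We briefly review earlier work. Singer and Wu [2] and Kaslovsky and Meyer [3] bound the error of local PCA for clean and noisy samples. Aamari and Levrard [4] obtain higher-order rates by fitting polynomials instead. Álvarez-Vizoso, Kirby and Peterson [5] expand the eigenvalues of the covariance matrix over cylindrical and spherical neighborhoods. The closest result is due to Levada [6], who computes the $\nu^2$ term of the bias for geodesic kernels and notes that it vanishes when the mean curvature vector is parallel. These works give upper bounds or the first terms of an expansion. Exact recovery imposes infinitely many differential equations, and to our knowledge their solutions have not been studied.

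Our main contribution is the complete solution for surfaces in $\mathbb R^n$, for every $n$ and without compactness or completeness assumptions (Theorems 2 and 3). It shows that evenness accounts for few of the unbiased surfaces. It also shows that ordinary PCA can have a nonzero bias of arbitrarily high order, but only if the ambient dimension grows linearly with that order. Theorem 1 treats manifolds of any dimension.

Section 2 formulates the problem and Section 3 states the results. Section 4 contains the analysis, with the longer proofs deferred to the Appendix. We give examples in Section 5, discuss the results in Section 6, and conclude in Section 7.

## 2. Problem Formulation

### 2.1. Notations

Throughout, $S\subset\mathbb R^n$ is a connected embedded $C^\infty$ submanifold of dimension $m<n$, without boundary and not necessarily closed. We write $\mathrm{II}$ for its second fundamental form, $H=\operatorname{tr}\mathrm{II}$ for its mean curvature vector, and $\nabla^\perp$ for the normal connection. The product $u\cdot v$ is extended bilinearly to complex vectors, and $|u|^2=u\cdot\bar u$. In Taylor expansions, $O_j$ denotes a remainder vanishing to order at least $j$.

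We say that $S$ *is locally* a given immersed surface if every point of $S$ has a neighborhood that is the image of an open piece of that surface under a dilation and an affine isometric embedding.

### 2.2. Framework

Fix $P\in S$ as the origin, and let $T=T_PS$ and $N=T^\perp$. Near $P$, the points of $S$ have the form $y=x+f(x)$, where $x\in T$, $f(x)\in N$ and $f=O_2$. We consider three ways of drawing $y$ at a small width $\nu$.

- **Cube sampling.** The point $x$ is uniform in $[-\nu,\nu]^m$ with respect to an orthonormal basis of $T$. This is the model of [1].
- **Isotropic sampling.** We take $x=\nu X$, where $X$ has a fixed bounded rotation-invariant law with $\mathbb E|X|^2>0$. Examples are the uniform law on a ball, and a cube rotated at random for each sample.
- **Ambient sampling.** The point $y$ is uniform, for the Riemannian volume, in $\{y\in S:|y|\le\nu\}$.

As in [1], PCA is centered at $P$. With infinitely many samples, it returns the span of the $m$ leading eigenvectors of
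$$M=\mathbb E[yy^T]=\begin{bmatrix}A&B^T\\ B&D\end{bmatrix},\qquad B=B(\nu)=\mathbb E[f(x)x^T].$$
Let $\theta_P(\nu)\in[0,\pi/2]$ be the angle between this span and $T$. It is defined by $\cos^2\theta_P=\det(W^TW)$, where $W$ is the matrix of inner products between orthonormal bases of the two spaces.

**Definition 1.** The manifold $S$ is *unbiased* if, for every $P$, we have $\theta_P(\nu)=0$ for all sufficiently small $\nu$. Its *order* $q(S)$ is the supremum of all $q$ such that $\theta_P(\nu)=O(\nu^q)$ for every $P$. For cube sampling, these conditions are required for every orthonormal basis. No uniformity in $P$ is required.

### 2.3. Problem statement

For each sampling scheme, we ask the following.

- *Question 1:* Which manifolds are unbiased?
- *Question 2:* Which orders occur among the other manifolds, and how do they depend on $n$?

## 3. Main results

### 3.1. Manifolds of arbitrary dimension

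**Theorem 1** (Cube sampling and finite determination).

(a) *Under cube sampling, $S$ is unbiased if and only if $\nabla\mathrm{II}=0$. Otherwise $q(S)=2$.*

(b) *For isotropic sampling and for ambient sampling, there is a finite number $q^*(m,n)$ such that every $S$ with $q(S)>q^*(m,n)$ is unbiased.*

**Interpretation of Theorem 1.** The condition $\nabla\mathrm{II}=0$ holds if and only if $S$ is locally invariant under the reflection in each of its normal spaces [7, 8]. This means that $f$ is even near the origin, for every $P$. For cubes, therefore, the mechanism identified in [1] is the only one. Part (b) says that in the other two schemes a bias that decays fast enough is zero, although $S$ is only assumed smooth.

### 3.2. Surfaces in $\mathbb R^n$

We need two classical families of surfaces. For $d\ge1$, the *Borůvka sphere* $\mathcal B_d\subset\mathbb R^{2d+1}$ is the $SO(3)$-orbit of a zonal harmonic in the space of spherical harmonics of degree $d$. Thus $\mathcal B_1$ is the round sphere and $\mathcal B_2$ is the Veronese surface.

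Next, let $\mu=\frac12\sum_{j=1}^p r_j(\delta_{\zeta_j}+\delta_{-\zeta_j})$ be a probability measure with $2p$ atoms on the unit circle, such that $\int\zeta^2d\mu=0$. It defines a flat homogeneous immersed surface $S_\mu$ by
$$z\longmapsto\big(\sqrt{r_j}\,e^{z\zeta_j-\bar z\bar\zeta_j}\big)_{j=1}^p\in\mathbb C^p,\qquad z\in\mathbb C.$$
Sampling on $S_\mu$ always refers to a small embedded piece.

For $k\ge2$ and $0<c\le1$, let $\mu_{k,c}$ be the uniform measure on $\{|\zeta|=1,\ \operatorname{Re}\zeta^{2k}=c\}$, and put $\Pi_{k,c}=S_{\mu_{k,c}}$. For $c=1$ the atoms form a regular $2k$-gon, and $\Pi_{k,1}\subset\mathbb R^{2k}$. For $c<1$ they form two regular $2k$-gons, and $\Pi_{k,c}\subset\mathbb R^{4k}$.

**Theorem 2** (Isotropic sampling of surfaces). *Under isotropic sampling, a surface $S\subset\mathbb R^n$ is unbiased if and only if it is locally one of the following:*

1. *a holomorphic curve in a complex Euclidean space (this includes the plane);*
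2. *a circular cylinder or a product of two circles;*
3. *a Borůvka sphere $\mathcal B_d$, $d\ge1$;*
4. *a surface $\Pi_{k,1}$, $k\ge2$.*

*The orders of the other surfaces in $\mathbb R^n$ form exactly the set*
$$\{2\}\cup\{4j:\ 1\le j\le (n-1)/2\}.$$

**Theorem 3** (Ambient sampling of surfaces). *Under ambient sampling, a surface $S\subset\mathbb R^n$ is unbiased if and only if it is locally one of the following:*

1. *a plane, a circular cylinder or a product of two circles;*
2. *a Borůvka sphere $\mathcal B_d$, $d\ge1$;*
3. *a surface $\Pi_{k,c}$, with $k\ge2$ and $0<c\le1$.*

*The orders of the other surfaces in $\mathbb R^n$ form exactly the set*
$$\{2,4\}\cup\{4k-2:\ 2\le k\le n/2-1\}.$$

**Interpretation of Theorems 2 and 3.** In $\mathbb R^3$, only planes, spheres and circular cylinders are unbiased, and every other surface has order 2 or 4. The new examples arise in higher codimension. A surface with $\nabla\mathrm{II}=0$ spans at most five dimensions, so evenness explains none of the examples with $d\ge3$ or $k\ge3$. Theorem 2 contains an infinite-dimensional family, while all the surfaces in Theorem 3 are homogeneous. Neither list contains the other in general. Table 1 summarizes the differences.

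| Sampling | Nonplanar holomorphic curves | $\Pi_{k,c}$ with $c<1$ | Largest finite order in $\mathbb R^n$ |
|---|---|---|---|
| Cube | order 2 | order 2 | $2$ |
| Isotropic | unbiased | order $4k-4$ | $4\lfloor (n-1)/2\rfloor$ |
| Ambient | order 4 | unbiased | $\max\{4,\ 4\lfloor n/2\rfloor-6\}$ |

*Table 1. The bias of local PCA on surfaces.*

## 4. Analysis

### 4.1. Reduction to the mixed block

We first relate the angle to the matrix $B$. In each scheme, $\nu^{-2}M\to\operatorname{diag}(aI_m,0)$ as $\nu\to0$, for a constant $a>0$.

**Lemma 1.** *For small $\nu$, $\theta_P(\nu)=0$ if and only if $B(\nu)=0$. Moreover,*
$$\theta_P(\nu)=(1+o(1))\,\frac{\|B(\nu)\|_F}{a\nu^2}.$$

*Proof.* For small $\nu$, the leading eigenspace is the graph of a linear map $L:T\to N$ with $L\to0$. Its invariance under $M$ reads $B+DL=L(A+B^TL)$. Hence $\|B-a\nu^2L\|_F=o(\nu^2)\|L\|_F$. Since $\cos^2\theta_P=\det(I+L^TL)^{-1}$, we also have $\theta_P=(1+o(1))\|L\|_F$. ∎

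### 4.2. Bias in arbitrary dimension

Let $C=\nabla\mathrm{II}$, which is a symmetric cubic form with values in $N$.

**Lemma 2.**

(i) *$B(\nu)$ extends to a smooth even function near $\nu=0$, which is analytic if $S$ is analytic. In orthonormal coordinates, its Taylor coefficients are universal polynomials in those of $f$.*

(ii) *Under cube sampling with basis $e_1,\dots,e_m$,*
$$Be_j=\frac{\nu^4}{90}\big(5\nabla^\perp_{e_j}H-2C(e_j,e_j,e_j)\big)+O(\nu^6).$$
*Under isotropic or ambient sampling, $Bv=b\,\nu^4\nabla_v^\perp H+O(\nu^6)$ for a constant $b>0$.*

(iii) *If $\nabla^\perp H=0$, then $S$ is analytic.*

The proof is in Appendix A.1. The second formula in (ii) is the counterpart of [6, Theorem 2] for our schemes. By Lemmas 1 and 2, the order is a positive even integer or $\infty$. Under isotropic or ambient sampling, it exceeds 2 exactly when $\nabla^\perp H=0$.

**Lemma 3.** *For isotropic or ambient sampling, there is an integer $j^*=j^*(m,n)$ with the following property. If the Taylor coefficients of $B$ of degree at most $j^*$ vanish at every point of $S$, then all its Taylor coefficients do.*

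The proof, given in Appendix A.2, uses the basis theorem of differential algebra.

*Proof of Theorem 1.* (a) Suppose $q(S)>2$. By Lemma 2, $2C(v,v,v)=5|v|^2\nabla_v^\perp H$ for all tangent vectors $v$. Taking the Laplacian in $v$ gives $12\nabla_v^\perp H=(10m+20)\nabla_v^\perp H$. Hence $\nabla^\perp H=0$, and then $C=0$. Conversely, if $C=0$, then every $f$ is even near the origin [7, 8], so $B=0$.

(b) Suppose $q(S)>\max\{2,j^*-2\}$. Then $S$ is analytic by Lemma 2, and so is $B$. All Taylor coefficients of $B$ vanish by Lemma 3, so $B=0$ for small $\nu$. ∎

We next record two sufficient conditions for zero bias.

**Lemma 4.**

(i) *Suppose a group of isometries of $\mathbb R^n$ fixes $P$ and preserves $S$ near $P$, and that $T$ and $N$ have no irreducible constituent in common. Then $B=0$ for small $\nu$, under isotropic and ambient sampling.*

(ii) *Every complex submanifold of $\mathbb C^p$ is unbiased under isotropic sampling.*

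*Proof.* (i) The law of $y$ is invariant, so $B:T\to N$ is equivariant. It vanishes by Schur's lemma.

(ii) The map $f$ is holomorphic and $O_2$. The real components of $t\mapsto f(e^{it}x)$ therefore contain only frequencies of modulus at least 2. Those of $e^{it}x$ contain only the frequencies $\pm1$. Averaging over $t$ gives $B=0$. ∎

Part (i) applies to planes, cylinders and products of circles, through the reflection in $N$. It applies to $\mathcal B_d$ because the stabilizer $SO(2)$ acts on the complexified harmonics with the distinct weights $-d,\dots,d$.

### 4.3. The second term of the bias for surfaces

From now on $m=2$, and the sampling is isotropic or ambient. Put $w=x_1+ix_2$, and let $[u]_{a,b}$ denote the Taylor coefficient of $w^a\bar w^b$ in $u$. The vector $\beta=\mathbb E[\bar wf]$ satisfies $|\beta|=\|B\|_F$. Under isotropic sampling, its Taylor series is
$$\sum_{j\ge1}\mathbb E|X|^{2j+2}\,[f]_{j+1,j}\,\nu^{2j+2}.\tag{4.1}$$

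Suppose $\nabla^\perp H=0$. Then $[f]_{2,1}=0$, so
$$f=\phi w^2+h\,w\bar w+\bar\phi\bar w^2+\psi w^3+\bar\psi\bar w^3+O_4,$$
where $h=H/4$ is real and $\phi,\psi\in N\otimes\mathbb C$. Put $s=\psi\cdot\bar\phi$.

The function $|h|$ is constant on $S$, and the Gaussian curvature is $\mathcal K=4|h|^2-16|\phi|^2$. At $P$ we have $\mathrm{II}(\partial_w,\partial_w)=2\phi$ and $C(\partial_w,\partial_w,\partial_w)=6\psi$, while the mixed components of $C$ vanish. Hence
$$\partial_w|\phi|^2=3s\quad\text{at }P.\tag{4.2}$$

**Lemma 5.** *If $\nabla^\perp H=0$, then*
$$(\bar\phi\cdot h)\phi=(\phi\cdot h)\bar\phi,\qquad(\bar\phi\cdot h)\psi=(\psi\cdot h)\bar\phi.\tag{4.3}$$
*Under isotropic and ambient sampling, respectively,*
$$\beta=\mathbb E|X|^6\,\nu^6\big(4(\phi\cdot\phi)\bar\psi+2sh+8(\bar\phi\cdot h)\psi\big)+O(\nu^8),\tag{4.4}$$
$$\beta=\tfrac12\nu^6\big(2\bar s\phi+3sh+(\bar\phi\cdot h)\psi\big)+O(\nu^8).\tag{4.5}$$

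The proof is in Appendix A.3. The vanishing of these terms leaves only a few candidates.

**Lemma 6.** *If $q(S)>4$, then one of the following holds:*

(a) *$H=0$; under ambient sampling, $S$ is then planar;*

(b) *$S$ is locally a circular cylinder, a product of two circles or a Borůvka sphere;*

(c) *$S$ is locally some $S_\mu$.*

The proof is in Appendix A.4. When $H\ne0$, we show that $s$ vanishes, so that the curvature is constant.

### 4.4. Higher-order terms of the bias for surfaces

In cases (a) and (c), the first nonzero term of the bias can have arbitrarily high degree. The next two lemmas locate it.

A surface with $H=0$ is locally parametrized by $\Phi+\bar\Phi$, where $\Phi$ is holomorphic with values in $\mathbb C^n$ and $\Phi'\cdot\Phi'=0$. We call the least $k$ with $\Phi^{(k)}\cdot\Phi^{(k)}\not\equiv0$ the *type* of the surface. It lies in $\{2,3,\dots,\infty\}$.

**Lemma 7.** *Let $H=0$. If the type is infinite, then $S$ is locally a holomorphic curve. If the type $k$ is finite, then $2k-1\le n$, and $q(S)=4k-4$ under isotropic sampling. Every finite type $k\ge2$ occurs in $\mathbb R^{2k-1}$.*

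For $S_\mu$, put $c_j=\int\zeta^jd\mu$. The odd moments vanish. Since $\mu$ is not the uniform law on the circle, there is a least $k\ge2$ with $c_{2k}\ne0$. Rotating $\mu$ only changes the parametrization, so we assume that $c:=c_{2k}\in(0,1]$.

**Lemma 8.**

(i) *If $c=1$, then $\mu=\mu_{k,1}$, and $S_\mu$ is unbiased under isotropic sampling.*

(ii) *If $c<1$, then every open piece of $S_\mu$ spans an affine space of dimension at least $2k+2$. Its order under isotropic sampling is $4k-4$.*

(iii) *Under ambient sampling, $S_\mu$ is unbiased if $\mu=\mu_{k,c}$, and has order $4k-2$ otherwise.*

(iv) *Each pair $k\ge2$, $c\in(0,1)$ arises from some $\mu\ne\mu_{k,c}$ with $S_\mu\subset\mathbb R^{2k+2}$.*

These lemmas are proved in Appendices A.5 and A.6.

*Proof of Theorems 2 and 3.* The listed surfaces are unbiased by Lemmas 4 and 8. Conversely, a surface with $q(S)\le4$ has order 2 or 4. If $q(S)>4$, Lemmas 6–8 show that either $S$ is on the list, or its order is

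- $4k-4$ with $2k-1\le n$, under isotropic sampling;
- $4k-2$ with $2k+2\le n$, under ambient sampling.

It remains to realize these values. Any surface with $\nabla^\perp H\not\equiv0$ has order 2. Lemma 7 supplies all the other isotropic orders. Under ambient sampling, nonplanar minimal surfaces have order 4 by Lemmas 2 and 6, and Lemma 8(iii)–(iv) supplies the rest. ∎

## 5. Examples

We illustrate the results in cases that can be computed by hand.

**Minimal surfaces in $\mathbb R^3$.** Take $X$ uniform on the unit disc, so that $a=\mathbb E|X|^6=1/4$. We have $\mathcal K=-16|\phi|^2$, and (4.2) gives $|\nabla\mathcal K|=96|\phi||\psi|$. Both (4.4) and (4.5) then yield
$$\theta_P(\nu)=\tfrac1{96}\sqrt{-\mathcal K}\,|\nabla\mathcal K|\,\nu^4+o(\nu^4).$$

**Translates of a pattern.** Superpose $k$ plane waves of equal amplitude and wavelength, in the directions $\pi j/k$ for $1\le j\le k$. With the mean-square distance, the translates of this image form the surface $\Pi_{k,1}$, up to scale. For $k=2$ and $k=3$ it closes up into the Clifford torus and the equilateral torus. For larger $k$ the pattern is quasiperiodic.

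**Matrix manifolds.** Lemma 4(i) gives examples of higher dimension.

- For rectangular matrices of fixed rank $r$, take $P=\operatorname{diag}(\Sigma,0)$ and multiply on the left or on the right by $\operatorname{diag}(I_r,-I)$. The normal space is the lower right block, which is the only block negated by both operations.
- For symmetric matrices with a prescribed spectrum, conjugate by sign changes on the eigenspaces of $P$. The normal space is exactly the fixed space.

Both manifolds are therefore unbiased under isotropic and ambient sampling.

## 6. Discussion

We first compare our results with the closest work. The bound in [1] and the expansion in [6] concern the term of order $\nu^2$. Parallel mean curvature removes this term under isotropic and ambient sampling, but it is far from sufficient for exact recovery. For instance, the catenoid has order 4. Moreover, Lemmas 7 and 8 show that no number of terms independent of $n$ can decide whether a surface is unbiased.

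The strategy of deriving rigidity from integrals over small balls follows Kowalski and Preiss [9], who studied their volumes. The three cases in Appendix A.4 are those of Chen [10] and Yau [11] for surfaces with parallel mean curvature. The differentials $\Phi^{(k)}\cdot\Phi^{(k)}dz^{2k}$ are a classical tool going back to Calabi [12], and the statement of Lemma 7 about infinite type is also classical. The families $\mathcal B_d$ and $S_\mu$ come from the theory of minimal surfaces of constant curvature [12, 13, 14]. What we add is the computation of the bias beyond its leading term, and the classifications that follow from it.

We now turn to the statistical meaning. Fix a small $\nu$ and draw $K$ samples. Add to each an independent centered Gaussian noise with covariance $\sigma^2I$. The second moment becomes $M+\sigma^2I$, which has the same eigenspaces as $M$. By the central limit theorem and the Davis–Kahan theorem [15], the empirical angle is $\theta_P(\nu)+O_{\mathbb P}(K^{-1/2})$. Thus the unbiased manifolds are exactly those on which PCA is consistent at every point for every sufficiently small fixed width. On them, the error is $O_{\mathbb P}(K^{-1/2})$ without shrinking the neighborhood.

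## 7. Concluding Remarks

We have determined the surfaces on which local PCA is unbiased, and all possible orders of its bias on the others, for three sampling schemes. Several questions remain open. For $m\ge3$, our proof gives no explicit value of $q^*(m,n)$, and the examples of Section 5 suggest that a classification will be considerably richer. We have also not treated nonuniform sampling densities, or cubes whose orientation is chosen favorably at each point.

## References

[1] H. Tyagi, E. Vural and P. Frossard. Tangent space estimation for smooth embeddings of Riemannian manifolds. *Inf. Inference* 2 (2013). arXiv:1208.1065.

[2] A. Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.* 65 (2012).

[3] D. N. Kaslovsky and F. G. Meyer. Non-asymptotic analysis of tangent space perturbation. *Inf. Inference* 3 (2014).

[4] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47 (2019).

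[5] J. Álvarez-Vizoso, M. Kirby and C. Peterson. Integral invariants from covariance analysis of embedded Riemannian manifolds. arXiv:1804.10425.

[6] A. L. M. Levada. Geodesic diffusion tensor for estimation of the local Riemannian metric in machine learning. arXiv:2612.02345.

[7] W. Strübing. Symmetric submanifolds of Riemannian manifolds. *Math. Ann.* 245 (1979).

[8] D. Ferus. Symmetric submanifolds of Euclidean space. *Math. Ann.* 247 (1980).

[9] O. Kowalski and D. Preiss. Besicovitch-type properties of measures and submanifolds. *J. Reine Angew. Math.* 379 (1987).

[10] B.-Y. Chen. On the surface with parallel mean curvature vector. *Indiana Univ. Math. J.* 22 (1973).

[11] S.-T. Yau. Submanifolds with constant mean curvature I. *Amer. J. Math.* 96 (1974).

[12] E. Calabi. Minimal immersions of surfaces in Euclidean spheres. *J. Differential Geom.* 1 (1967).

[13] K. Kenmotsu. On minimal immersions of $R^2$ into $S^N$. *J. Math. Soc. Japan* 28 (1976).

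[14] R. L. Bryant. Minimal surfaces of constant curvature in $S^n$. *Trans. Amer. Math. Soc.* 290 (1985).

[15] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.* 7 (1970).

[16] C. B. Morrey. On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations I. *Amer. J. Math.* 80 (1958).

[17] E. R. Kolchin. *Differential Algebra and Algebraic Groups.* Academic Press, 1973.

[18] E. Calabi. Isometric imbedding of complex manifolds. *Ann. of Math.* 58 (1953).

[19] A. Small. Duality for a class of minimal surfaces in $\mathbb R^{n+1}$. *Tohoku Math. J.* 51 (1999).

## Appendix A. Proofs

### A.1. Proof of Lemma 2

(i) For cube and isotropic sampling, $B=\nu\,\mathbb E[f(\nu X)X^T]$ with $X$ bounded and symmetric, and the claim follows.

For ambient sampling, $x$ has density proportional to $J=\det(I+Df^TDf)^{1/2}$ on the set $\{\nu ru:|u|=1,\ 0\le r\le\rho(\nu,u)\}$, where
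$$\rho^2+\nu^{-2}|f(\nu\rho u)|^2=1.$$
By the implicit function theorem, $\rho=1+O(\nu^2)$ is smooth near $\nu=0$, and analytic if $f$ is. Its Taylor coefficients in $\nu$ are polynomials in $u$ and in the coefficients of $f$. Also $\rho(-\nu,-u)=\rho(\nu,u)$. Integration in polar coordinates gives (i).

(ii) The Christoffel symbols of the graph coordinates vanish at the origin, so $D^3f(0)=C$. Also $\sum_iC(e_i,e_i,v)=\nabla^\perp_vH$. In the first two schemes,
$$Be_j=\tfrac16\nu^4\,\mathbb E[X_jC(X,X,X)]+O(\nu^6).$$
Put $\tau_{ijkl}=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. The fourth moments of $X$ are $\frac19\tau_{ijkl}-\frac2{15}\mathbf 1_{i=j=k=l}$ for the cube, and a positive multiple of $\tau_{ijkl}$ in the isotropic case. This gives both formulas.

Under ambient sampling, the law of $x/\nu$ is within $O(\nu^2)$ in total variation of the uniform law on the unit ball. The corresponding matrices $B$ differ by $O(\nu^5)$, hence by $O(\nu^6)$ since both are even.

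(iii) We have $\Delta^\perp H=0$. In graph coordinates, with induced metric $g$, this expresses $g^{ij}g^{kl}f_{ijkl}$ as an analytic function of the derivatives of $f$ of order at most three. Smooth solutions of analytic elliptic systems are analytic [16]. ∎

### A.2. Proof of Lemma 3

Let $F(t)$ be a local parametrization of $S$. Choose a smooth orthogonal matrix $R(t)$ whose first $m$ columns are tangent, and write these columns as $DF(t)V(t)$. Then
$$R(t)^T\big(F(t+V(t)u)-F(t)\big)=(u+\alpha_1(u),\ \alpha_2(u)),\qquad\alpha_1,\alpha_2=O_2.$$
The graph function at $F(t)$ is $\alpha_2\circ(\mathrm{id}+\alpha_1)^{-1}$. Its Taylor coefficients are therefore universal polynomials in the entries of $R$ and $V$ and in the derivatives of $F$. By Lemma 2(i), the same holds for the coefficients of $B$.

Regard these as differential polynomials over $\mathbb R$ in the unknowns $(F,R,V)$, with $m$ commuting derivations. Let $\mathcal I_j$ be the radical differential ideal generated by the coefficients of $B$ of degree at most $j$. The Ritt–Raudenbush theorem [17, Chapter III] states that every ascending chain of radical differential ideals in such a ring stabilizes. Hence $\mathcal I_j=\mathcal I_{j^*}$ for all $j\ge j^*$, for some $j^*$ independent of $S$.

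The differential polynomials that vanish on a given smooth triple $(F,R,V)$ form a radical differential ideal. Under our hypothesis it contains $\mathcal I_{j^*}$, so it contains every $\mathcal I_j$. ∎

### A.3. Proof of Lemma 5

Let $\eta(x)$ be the $N$-component of $H$ at $x+f(x)$. Its $T$-component is $-Df^T\eta$. The tangent space at this point is the kernel of the map $u+v\mapsto v-Df\,u$, where $u\in T$ and $v\in N$. The vectors $g^{ij}f_{ij}-H$ and $\partial_jH$ are tangent, so
$$g^{ij}f_{ij}=\eta+\sum_i(f_i\cdot\eta)f_i,\qquad\partial_j\eta=-\sum_i\partial_j(f_i\cdot\eta)\,f_i.$$
In particular $\eta=4h+O_2$. We use $g^{ij}=\delta_{ij}-f_i\cdot f_j+O_4$ and the identity $\sum_iu_iv_i=2(u_wv_{\bar w}+u_{\bar w}v_w)$ to obtain
$$\eta_w=-8\big((f_{w\bar w}\cdot h)f_w+(f_{ww}\cdot h)f_{\bar w}\big)+O_3,\tag{A.1}$$
$$\begin{aligned}4f_{w\bar w}={}&4\big((f_w\cdot f_w)f_{\bar w\bar w}+2(f_w\cdot f_{\bar w})f_{w\bar w}+(f_{\bar w}\cdot f_{\bar w})f_{ww}\big)\\&+\eta+8\big((f_{\bar w}\cdot h)f_w+(f_w\cdot h)f_{\bar w}\big)+O_4.\end{aligned}\tag{A.2}$$
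Here
$$f_w=2\phi w+h\bar w+3\psi w^2+O_3,\qquad f_{ww}=2\phi+6\psi w+O_2,\qquad f_{w\bar w}=h+O_2.$$

The coefficients of $\bar w$, $w\bar w$ and $\bar w^2$ in (A.1) give
$$[\eta]_{1,1}=-8|h|^2h-32(\phi\cdot h)\bar\phi,\qquad[\eta]_{2,1}=-48(\psi\cdot h)\bar\phi,\qquad[\eta]_{1,2}=-48(\phi\cdot h)\bar\psi.$$
Since $\eta$ is real, the first is real and the other two are conjugate. This is (4.3).

Put $U=(\phi\cdot\phi)\bar\psi$, $V=\bar s\phi$, $Z=sh$ and $W=(\bar\phi\cdot h)\psi=(\psi\cdot h)\bar\phi$. The coefficient of $w^2\bar w$ in (A.2) gives
$$24[f]_{3,2}=4\big((24U+12W)+12Z+24W\big)-48W+96W.$$
Thus $[f]_{3,2}=4U+2Z+8W$, and (4.4) follows from (4.1).

For ambient sampling, $J=1+2f_w\cdot f_{\bar w}+O_4$. Multiplying the Taylor series gives
$$[(f_w\cdot f_{\bar w})f]_{3,2}=6V+6Z+5W,\qquad[(f\cdot f)f]_{4,3}=U+2V+2Z+4W.$$
The integral of $\bar wfJ$ over the disc $|w|\le\nu$ is therefore
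$$\tfrac\pi4\nu^8[fJ]_{3,2}+O(\nu^9)=\tfrac\pi4\nu^8(4U+12V+14Z+18W)+O(\nu^9).$$

The sampling region omits the strip $r(t)<|w|\le\nu$, where $t=\arg w$ and $r(t)^2=\nu^2-|f(\nu e^{it})|^2+O(\nu^6)$. This strip has area $O(\nu^4)$. On it, $\bar wfJ$ differs by $O(\nu^5)$ from the value of $\bar wf$ at $\nu e^{it}$. Its contribution is thus
$$\frac12\int_0^{2\pi}(f\cdot f)f\,\bar w\,\Big|_{w=\nu e^{it}}dt+O(\nu^9)=\pi\nu^8(U+2V+2Z+4W)+O(\nu^9).$$
We subtract this and divide by the area $\pi\nu^2(1+O(\nu^2))$ of the neighborhood. The result is $\frac12\nu^6(2V+3Z+W)+O(\nu^7)$. Evenness in $\nu$ gives (4.5). ∎

### A.4. Proof of Lemma 6

We use the following local classification, due to Calabi, Wallach, Kenmotsu and Bryant; see [14].

**Theorem 4** (Minimal surfaces of constant curvature in spheres). *A minimal surface of constant Gaussian curvature in a round sphere has nonnegative curvature. It is locally a Borůvka sphere if the curvature is positive, and locally some $S_\mu$ if the curvature is zero.*

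Suppose $q(S)>4$. Then $\nabla^\perp H=0$, the surface is analytic, and the coefficient of $\nu^6$ in (4.4) or (4.5) vanishes everywhere. Let $A_H$ be the shape operator in the direction $H$.

*Case 1: $H=0$.* Only ambient sampling needs an argument. Here $\bar s\phi=0$, so $s=0$, and $\mathcal K=-16|\phi|^2$ is constant by (4.2).

We exclude $\mathcal K<0$ by Calabi's argument [18]. In a Poincaré coordinate $z$, the function $|\Phi'|^2$ would be a positive multiple of $(1-|z|^2)^{-2}=\sum_j(j+1)|z|^{2j}$. The Taylor coefficients of $\Phi'$ would then be infinitely many nonzero orthogonal vectors in $\mathbb C^n$. Hence $\phi=0$, and $S$ is planar.

*Case 2: $H\ne0$ and $\phi\cdot h\equiv0$.* Then $A_H=\frac12|H|^2I$, so the point $P+2H/|H|^2$ does not depend on $P$. Thus $S$ is minimal in a sphere centered at that point.

By (4.3), $(\psi\cdot h)\bar\phi=0$. Taking the product of the vanishing coefficient with $h$ therefore gives $s|h|^2=0$, in both schemes. So $\mathcal K$ is constant and Theorem 4 applies. The models are homogeneous and $S$ is connected, so one model serves at all points.

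*Case 3: $\phi\cdot h\ne0$ on a nonempty open set $\Omega$.* At a point of $\Omega$, rotate the basis so that $\phi\cdot h>0$. By (4.3), $\phi$ is real and $\psi=t\phi$ for some $t\in\mathbb C$. Hence $s=t|\phi|^2$, and the vanishing coefficient reads
$$a_1\bar t\,|\phi|^2\phi+a_2t\,|\phi|^2h+a_3t\,(\phi\cdot h)\phi=0,$$
where $(a_1,a_2,a_3)$ is $(4,2,8)$ or $(2,3,1)$.

If $t\ne0$, then $h$ is a multiple of $\phi$, and the equation gives $a_1|\phi|=(a_2+a_3)|h|$. So $|\phi|$ is constant on the open set $\Omega\cap\{\psi\ne0\}$. By (4.2), $t=0$ there, so this set is empty. Thus $\nabla\mathrm{II}=0$ on $\Omega$, and on all of $S$ by analyticity.

Now $A_H$ is parallel and has distinct eigenvalues. Its unit eigenvectors are parallel fields, so they are the coordinate fields of a local isometric parametrization $F(u_1,u_2)$. In this basis $\phi\cdot h$ is real and nonzero. Hence $\phi$ is real, which means $\mathrm{II}(\partial_1,\partial_2)=0$.

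It follows that $F=F_1(u_1)+F_2(u_2)$. Since $F_1'(u_1)\cdot F_2'(u_2)=0$ identically, the two curves lie in orthogonal affine subspaces. Since $\nabla\mathrm{II}=0$, the vector $F_i'''$ is tangent to $S$, and hence a multiple of $F_i'$. Each curve is therefore a circle or a line. They are not both lines, because $H\neq0$. ∎

### A.5. Proof of Lemma 7

For $a,b\ge1$ put $\Gamma_{a,b}=\Phi^{(a)}\cdot\Phi^{(b)}$, so that $\Gamma_{a,b}'=\Gamma_{a+1,b}+\Gamma_{a,b+1}$. Suppose that $\Gamma_{j,j}\equiv0$ for $j<k$, and let $Q=\Gamma_{k,k}$. Induction on $a+b$ gives $\Gamma_{a,b}=0$ for $a+b<2k$. The same recurrence then gives, for $0\le j<k$,
$$\Gamma_{k+j,k-j}=(-1)^jQ,\qquad\Gamma_{k+1+j,k-j}=(-1)^j(j+\tfrac12)Q'.\tag{A.3}$$
By the chain rule, $Q\,dz^{2k}$ is independent of the holomorphic coordinate, and it is conjugated by a change of orientation. Since $S$ is connected, the type is well defined.

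If the type is infinite, the bilinear product vanishes on the span $E$ of the vectors $\Phi^{(a)}(0)$, $a\ge1$. Thus $|v+\bar v|^2=2|v|^2$ on $E$. The similarity $v\mapsto v+\bar v$ carries the holomorphic curve $\Phi-\Phi(0)$ in $E$ onto a translate of a piece of $S$.

Now let the type $k$ be finite. The matrix $(\Gamma_{a,b})_{a,b\le2k-1}$ vanishes above its antidiagonal, and its antidiagonal entries are $\pm Q$. It is invertible where $Q\ne0$, so $2k-1\le n$.

*Lower bound on the order.* Fix $P$ and normalize $\Phi$ to vanish there. Orient $e_1,e_2$ so that $\Phi'$ is a multiple of $e_1-ie_2$ at $P$, and use the coordinate $z=\Phi\cdot(e_1+ie_2)$. Then $\Phi'(0)=\frac12(e_1-ie_2)$ and
$$w=z+\overline{g(z)},\qquad f=\Psi(z)+\overline{\Psi(z)}.$$
Here $\Psi=O_2$ is the normal component of $\Phi$, and by (A.3),
$$g(z)=2\Phi(z)\cdot\Phi'(0)=\frac{2(-1)^{k-1}Q(0)}{(2k-1)!}z^{2k-1}+O_{2k}.$$
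Inverting gives $z=w-\overline{g(w)}+O_{4k-3}$. Hence
$$f=\Psi(w)+\overline{\Psi(w)}-\Psi'(w)\overline{g(w)}-\overline{\Psi'(w)}g(w)+O_{4k-2}.$$
Only the fourth term can contain a monomial $w^{j+1}\bar w^j$ with $j\le2k-2$, and only for $j=2k-2$. Its coefficient is
$$[f]_{2k-1,2k-2}=\frac{2(-1)^kQ(0)}{(2k-1)!\,(2k-2)!}\,\overline{\Psi^{(2k-1)}(0)}.\tag{A.4}$$
By (4.1) and Lemma 1, $q(S)\ge4k-4$.

*Upper bound on the order.* Suppose that (A.4) vanishes at every point, and take $P$ with $Q(0)\ne0$. The vector $\Phi''(0)$ is normal, because $g''(0)=0$. Thus
$$\Gamma_{2k-1,2}(0)=\Psi^{(2k-1)}(0)\cdot\Phi''(0)=0,$$
and (A.3) gives $Q'(0)=0$. The function $\lambda=|\Phi'|^2$ satisfies $\lambda_z(0)=\Phi''(0)\cdot\overline{\Phi'(0)}=0$. So $P$ is a critical point of $|Q|^2/\lambda^{2k}$, a function that does not depend on the coordinate.

This function is therefore locally constant on $\{Q\ne0\}$. There $\log\lambda$ is harmonic, so $\mathcal K=0$ and $\phi=0$. The surface is then planar on this set, which forces $Q=0$. This contradiction proves $q(S)=4k-4$.

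*Existence.* The coefficient matrix of the polynomial $(z-\tilde z)^{2k-2}$ is symmetric and invertible. So it equals $L^TL$ for an invertible complex matrix $L$ of size $2k-1$. Put $\Phi'(z)=L(1,z,\dots,z^{2k-2})^T$. Then $\Phi'\ne0$ and $\Phi'(z)\cdot\Phi'(\tilde z)=(z-\tilde z)^{2k-2}$. Differentiating and setting $\tilde z=z$ shows that $\Phi+\bar\Phi$ is a minimal immersion of type $k$. These surfaces generalize Enneper's surface; compare [19]. ∎

### A.6. Proof of Lemma 8

We first prove a uniqueness statement.

$(*)$ *If $\operatorname{Re}\zeta^{2k}$ is constant on the support of $\mu$, then $\mu=\mu_{k,c}$.*

The constant is $c$, by integration. So the moments of both measures satisfy $c_{j+2k}+c_{j-2k}=2c\,c_j$. They agree for $|j|\le2k$, hence for all $j$. This proves $(*)$.

Up to scale, we identify $\mathbb C^p$ with the real space $\{u\in L^2(\mu):u(-\zeta)=\overline{u(\zeta)}\}$, with squared norm $\frac12\int|u|^2d\mu$. Its complexification is $L^2(\mu)$. The surface is parametrized isometrically by
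$$F(z)=e^{z\zeta-\bar z\bar\zeta}=\sum_{j\in\mathbb Z}F_j(z)\zeta^j,\qquad F_j(z)=\sum_{a-b=j}\frac{z^a(-\bar z)^b}{a!\,b!}.$$
By homogeneity, it suffices to work at $P=F(0)=1$. There $T=\{w\zeta-\bar w\bar\zeta:w\in\mathbb C\}$, and
$$w(z)=\int F(z)\bar\zeta\,d\mu,\qquad f=(F(z)-1)^\perp.$$
Here $\perp$ denotes the projection onto the orthogonal complement of $\zeta$ and $\bar\zeta$.

**(i)** If $c=1$, then $\zeta^{2k}=1$ on the support, so $\mu=\mu_{k,1}$ by $(*)$. The isometries $u(\zeta)\mapsto u(\omega\zeta)$, with $\omega^{2k}=1$, fix $P$ and send $F(z)$ to $F(\omega z)$. They form the regular representation of a cyclic group, in which each character occurs once. Lemma 4(i) applies.

**(ii)** The even functions $1,\zeta^2,\dots,\zeta^{2k}$ have Gram determinant $1-c^2\ne0$ in $L^2(\mu)$, so $p\ge k+1$. Distinct exponentials are linearly independent, so every open piece of $S_\mu$ affinely spans $\mathbb C^p$.

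We call $a-b$ the *weight* of a monomial $z^a\bar z^b$ or $w^a\bar w^b$. The degree of a monomial is at least the modulus of its weight. We have $w=F_1+\epsilon$, where
$$\epsilon=\sum_{|\ell|\ge2k}c_\ell F_{1+\ell}=-\frac{c\,\bar z^{2k-1}}{(2k-1)!}+O_{2k+1}.$$
Let $z_0(w)=w+O_3$ be the local inverse of $F_1$. It commutes with rotations, so substituting it preserves weights. From $z=z_0(w-\epsilon(z))$ we obtain $z=z_0+\delta+O_{4k-3}$, where
$$\delta=-(\partial_wz_0)\,\epsilon(z_0)-(\partial_{\bar w}z_0)\,\overline{\epsilon(z_0)}=\frac{c\,\bar w^{2k-1}}{(2k-1)!}+O_{2k+1}.$$
The two derivatives of $z_0$ have weights 0 and 2. Hence $\delta$ contains only weights $1+\ell$ with $|\ell|\ge2k$.

Put $G=(F-1)^\perp=O_2$. Then
$$f=G(z_0)+G_z(z_0)\,\delta+G_{\bar z}(z_0)\,\bar\delta+O_{4k-2}.$$
We look for monomials of weight 1 in the three terms.

- The first term has none, since $\zeta^\perp=0$.
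- The second needs a factor of weight $-\ell$ from $G_z(z_0)$. The total degree is then at least $4k-1$.
- The third needs a factor of weight $2+\ell$ from $G_{\bar z}(z_0)$. The total degree is at least $4k-3$, with equality only for the product of $\bar w^{2k-2}$ and $w^{2k-1}$.

Thus $[f]_{j+1,j}=0$ for $j<2k-2$. Since $G_{\bar z}=-(\bar\zeta F)^\perp$, we also get
$$[f]_{2k-1,2k-2}=-\frac{c\,(\bar\zeta^{2k-1})^\perp}{(2k-1)!\,(2k-2)!}.$$
Finally, $(\bar\zeta^{2k-1})^\perp=\bar\zeta^{2k-1}-c\zeta$, which is nonzero because $c<1$. By (4.1) and Lemma 1, the order is $4k-4$.

**(iii)** The squared distance from $P$ is $d(z)=1-\int F(z)\,d\mu$. This function is real and even, and $\partial_{\bar z}d=w$, so $\partial_zd=\bar w$. Let $\chi=(\nu^2-d)_+$ on $|z|\le2\nu$, extended by zero. For small $\nu$ it is Lipschitz. Integration by parts, with respect to area in $z$, gives
$$\operatorname{area}\{\chi>0\}\;\beta=\Big(-\int\chi_z\,(F-1)\Big)^\perp=(\zeta\Lambda)^\perp,\qquad\Lambda(\zeta)=\int\chi F.\tag{A.5}$$

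Suppose $\mu=\mu_{k,c}$. Then $\chi$, and hence $\Lambda$, is invariant under conjugation and under rotation by $\pi/k$. The group they generate acts transitively on the atoms. So $\Lambda$ is constant on the support, and $\beta=0$.

For general $\mu$, write $\nu^2-d=t+\gamma$. Here $t=\nu^2-1+F_0=\nu^2-|z|^2+O_4$ is radial, and
$$\gamma=\sum_{|\ell|\ge2k}c_\ell F_\ell=\gamma_*+O_{2k+2},\qquad\gamma_*=\frac{c\,(z^{2k}+\bar z^{2k})}{(2k)!}.$$
Define $R$ by
$$(t+\gamma)_+=t_++\gamma\mathbf 1_{t>0}+R(t,\gamma).$$
We estimate the contributions of these three terms to $\Lambda$.

The first contribution is independent of $\zeta$. By orthogonality of weights, the second is
$$\sum_{|\ell|\ge2k}c_\ell\,\zeta^{-\ell}\int_{t>0}F_\ell F_{-\ell}=\pi\kappa\,\nu^{4k+2}\operatorname{Re}\zeta^{2k}+O(\nu^{4k+4}),\qquad\kappa=\frac{2c}{(2k+1)\,((2k)!)^2}.$$

For the third, note that $R$ is 1-Lipschitz in $\gamma$, and that it vanishes if $\gamma=0$ or $|t|>|\gamma|$. Thus $R(t,\gamma)$ and $R(t,\gamma_*)$ are $O(\nu^{2k})$, are supported in an annulus of area $O(\nu^{2k})$, and differ by $O(\nu^{2k+2})$. Since $F-F_0=O(\nu)$,
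$$\int R(t,\gamma)F=\int R(t,\gamma)F_0+\int R(t,\gamma_*)(F-F_0)+O(\nu^{4k+3}).$$
The first integral on the right is independent of $\zeta$. In the second, $R(t,\gamma_*)$ is invariant under rotation by $\pi/k$, so only the $F_j$ with $j$ a nonzero multiple of $2k$ contribute. This integral is therefore $O(\nu^{6k})$, and $6k\ge4k+4$.

The area in (A.5) is $\pi\nu^2(1+O(\nu^2))$, and $\zeta^\perp=0$. We conclude that
$$\beta=\kappa\,\nu^{4k}\big(\zeta\operatorname{Re}\zeta^{2k}\big)^\perp+O(\nu^{4k+1}).$$
The order is $4k-2$ unless this coefficient vanishes.

Suppose it vanishes. Then $\operatorname{Re}\zeta^{2k}=b_0+b_1\bar\zeta^2$ on the support, for some constants $b_0,b_1$. Integration gives $b_0=c$, so $b_1\bar\zeta^2$ is real on the support. If $b_1=0$, then $(*)$ applies. If $b_1\ne0$, then $\zeta^4$ is constant on the support, so $k=2$ and $c=1$, and (i) applies. In both cases $\mu=\mu_{k,c}$.

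**(iv)** Let $v_0,\dots,v_k$ be an orthonormal basis of $\mathbb C^{k+1}$. Define a unitary map $\mathcal U$ by $\mathcal Uv_j=v_{j+1}$ for $j\le k-2$, and
$$\mathcal Uv_{k-1}=c\,v_0+\sqrt{1-c^2}\,v_k,\qquad\mathcal Uv_k=-\sqrt{1-c^2}\,v_0+c\,v_k.$$
The spectral measure of $v_0$ has at most $k+1$ atoms. Its moments of orders $1,\dots,k-1$ vanish, and its moment of order $k$ is $c$.

Let $\mu$ be the symmetric measure whose image under $\zeta\mapsto\zeta^2$ is this spectral measure. It has the required values of $k$ and $c$, and at most $2k+2$ atoms. Since $\mu_{k,c}$ has $4k>2k+2$ atoms, $\mu\ne\mu_{k,c}$. ∎
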